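# Intermittency of the RMSprop optimizer under interpolation: sharp dependence on the hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich and Jentzen recently bounded the error of RMSprop with constants that depend neither on the second moment decay parameter $\beta$ nor on the regularization parameter $\varepsilon$. Their bound requires gradient noise that stays non-degenerate at the minimizer. We ask what becomes of this uniformity when the noise vanishes there, as it does when a model fits its data exactly.

We treat a class of problems that contains minibatch least squares in every dimension and for every batch size. For a constant step size $\gamma$, small $\varepsilon/\gamma\ge0$ and $\beta$ close to $1$, we prove that the time average of the $p$-th power of the loss is almost surely of exact order $\gamma^{2p}(1-\beta)^{1-p}$, for every $p>0$. Thus the mean loss is controlled uniformly in $\beta$, and no higher moment is. The geometric mean of the loss is $\gamma^2\exp(-\Theta(1/(1-\beta)))$. The Lyapunov exponent of the effective step sizes averages to zero as $\beta\uparrow1$, but it stays a fixed distance above zero, and a fixed distance below zero, for fixed proportions of the time.

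## 1. Introduction

The RMSprop method [16] divides each coordinate of a stochastic gradient by the square root of a moving average $v_n$ of past squared gradients. In [7], Dereich and Jentzen prove error bounds for this method that are uniform as $\beta\uparrow1$ and $\varepsilon\downarrow0$. Their main tools are inverse moment bounds for $v_n$. These are derived from a regularity condition [7, Definition 4.1], under which each gradient coordinate exceeds a fixed size with a fixed probability.

The condition fails near any point at which all sample losses are minimal. Close to such a point the gradients vanish and $v_n$ decays, so the effective step sizes grow until the iteration becomes unstable. Does this instability supply uniform inverse moment bounds in place of the missing noise? If it does, is the loss still controlled uniformly in the hyperparameters?

We show that the inverse moment bounds survive, at the scale $\gamma^2$. However, they are maintained by rare spikes of the loss, whose height diverges as $\beta\uparrow1$.

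### 1.1. The RMSprop method and interpolating innovations

As in [7], an *innovation* $(X,U)$ consists of a random variable $U$ with values in a measurable space $\mathcal U$ and a measurable map $X\colon\mathbb R^d\times\mathcal U\to\mathbb R^d$. Let $U_1,U_2,\dots$ be independent copies of $U$ and let $\mathcal F_n=\sigma(U_1,\dots,U_n)$. Given $\beta\in(0,1)$, $\varepsilon\ge0$, $\gamma>0$ and $\theta_0\in\mathbb R^d$, the RMSprop process is
$$
v_n=\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}X(\theta_{k-1},U_k)^2,\qquad
\theta_n=\theta_{n-1}+H_nX(\theta_{n-1},U_n).
$$
Squares and roots act coordinatewise, and $H_n=\gamma\operatorname{diag}(\varepsilon+\sqrt{v_n})^{-1}$ is the matrix of *effective step sizes*. We place the minimizer at the origin.

**Definition 1.1.** The innovation $(X,U)$ is *interpolating* if there exist $L\ge1$, $L_2\ge0$, $\alpha\in(0,1]$, a function $F\colon\mathbb R^d\to[0,\infty)$ and a random $d\times d$ matrix $A=A(U)$ with the following properties.

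- (a) $F(0)=0$ and $\nabla F$ is $L$-Lipschitz. For all $\theta$ one has $\mathbb E[X(\theta,U)]=-\nabla F(\theta)$ and $|\nabla F(\theta)|\ge|\theta|/L$.
- (b) For all $\theta$ one has $|X(\theta,U)|\le L|\theta|$ and $|X(\theta,U)+A\theta|\le L_2|\theta|^2$.
- (c) For all $\theta\neq0$, unit vectors $x$, $t\in\mathbb R$ and $r>0$ one has $\mathbb P(|\langle x,X(\theta,U)\rangle-t|\le r|\theta|)\le Lr^\alpha$.
- (d) For each unit vector $y$, the vector $Ay$ has a Lebesgue density, which depends continuously on $y$ in $L^1(\mathbb R^d)$.

By (c) and [7, Lemma 8.1], such an innovation is regular outside every ball around the origin. By (b), it is regular on no neighbourhood of the origin.

For $\iota>0$ we call $(\beta,\varepsilon,\gamma,\theta_0)$ *$\iota$-admissible* if
$$
1-\beta\le\iota,\qquad \varepsilon\le\iota\gamma,\qquad L_2\gamma\le\sqrt{1-\beta},\qquad \theta_0\notin\{0\}\cup\{-\gamma,\gamma\}^d .
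$$
The third condition is void for linear innovations. The fourth prevents the process from hitting the minimizer exactly.

For a sequence $(Y_n)$, let $\underline{\operatorname{av}}(Y_n)$ and $\overline{\operatorname{av}}(Y_n)$ be the lower and upper limits of $N^{-1}\sum_{n=1}^NY_n$. An inequality for $\operatorname{av}(Y_n)$ is asserted for both limits.

### 1.2. Main results: spikes and quiet periods

**Theorem 1.2 (All moments of the loss).** *Let $(X,U)$ be interpolating. There exist positive constants $\iota,k,c,C$ and $c_p,C_p$, $p>0$, such that for every $\iota$-admissible tuple each of the following holds almost surely.*

*(i) For $p>0$,*
$$
c_p\,\gamma^{2p}(1-\beta)^{1-p}\le\operatorname{av}\big(F(\theta_n)^p\big)\le C_p\,\gamma^{2p}(1-\beta)^{1-p}.
$$

*(ii) For $x\ge C$,*
$$
c\,(1-\beta)\le\operatorname{av}\Big(\mathbf 1\Big\{F(\theta_n)\ge e^{-x}\frac{\gamma^2}{1-\beta}\Big\}\Big)\le Cx^k(1-\beta).
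$$

*(iii) For $p>0$ with $1-\beta\le c_p$, for each coordinate $i$ and for both signs,*
$$
c_p\le\operatorname{av}\big((v_n^{(i)}/\gamma^2)^{\pm p}\big)\le C_p .
$$

The mean loss is therefore of order $\gamma^2$. By (ii), the loss reaches this order only during a proportion $(1-\beta)^{1-o(1)}$ of the time. The next theorem concerns the remaining time.

For a positive diagonal matrix $H$ and $A_n=A(U_n)$, let
$$
\lambda(H)=\lim_{m\to\infty}\frac1m\,\mathbb E\ln\|(I-HA_m)\cdots(I-HA_1)\|.
$$
This is the top Lyapunov exponent of the linearized iteration with step sizes frozen at $H$.

**Theorem 1.3 (Geometric mean and stability boundary).** *Let $(X,U)$ be interpolating. There exist $\iota,c,C>0$ and a function $\omega$ with $\omega(0+)=0$ such that, for every $\iota$-admissible tuple, almost surely:*

*(i)* $\displaystyle -\frac{C}{1-\beta}\le\operatorname{av}\Big(\ln\frac{F(\theta_n)}{\gamma^2}\Big)\le-\frac{c}{1-\beta}$;

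*(ii)* $|\operatorname{av}(\lambda(H_n))|\le\omega(1-\beta)$;

*(iii)* $\operatorname{av}(\mathbf 1\{\lambda(H_n)\le-c\})\ge c$ *and* $\operatorname{av}(\mathbf 1\{\lambda(H_n)\ge c\})\ge c$.

One might expect a long memory to average out the noise and hold $H_n$ near a stability boundary. Items (ii) and (iii) show that $H_n$ is balanced around the almost sure stability boundary $\lambda=0$, but keeps making excursions of fixed size to both sides.

All constants depend only on the innovation, and on $p$ where indicated. We do not compute them.

Noise is essential for these results. For $d=1$, $X(\theta,U)=-\theta$ and $\varepsilon=0$, the sequence $\theta_n=(-1)^n\gamma/2$ is an RMSprop trajectory for every $\beta$ (cf. [3]). Along it the loss equals $\gamma^2/8$ and $\lambda(H_n)=0$.

### 1.3. Example: least squares with random design

The example in [7, Theorem 1.2] has a fixed design and noisy responses. Ours has a random design and exact responses.

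**Theorem 1.4 (RMSprop for noiseless linear regression).** *Let $d,M\in\mathbb N$ and $\theta_*\in\mathbb R^d$. Let $U=(Z_1,\dots,Z_M)$ consist of i.i.d. random vectors in $\mathbb R^d$ with a bounded, compactly supported density. Set*
$$
X(\theta,U)=-\frac1M\sum_{r=1}^M\langle Z_r,\theta-\theta_*\rangle Z_r,\qquad F(\theta)=\tfrac12\mathbb E\langle Z_1,\theta-\theta_*\rangle^2 .
$$
*There exists $\iota>0$ such that the conclusions of Theorems 1.2 and 1.3 hold for all $\gamma>0$, $\beta\in[1-\iota,1)$, $\varepsilon\in[0,\iota\gamma]$ and $\theta_0-\theta_*\notin\{0\}\cup\{-\gamma,\gamma\}^d$.*

### 1.4. Earlier work and what is new

Spikes of adaptive optimizers are documented in [14, 15]. Bai et al. [2] attribute them to the decay of $v_n$ beyond the stability threshold. A similar mechanism is known in adaptive control as bursting [1]. We claim no novelty for this qualitative picture.

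Cohen et al. [5] observed that full-batch adaptive methods operate near a stability boundary. For deterministic RMSprop on rank-one quadratics, Fong and Yang [9] prove that the effective curvature cannot remain a fixed distance on one side of that boundary. For deterministic positive definite quadratics, Loh et al. [13] construct trapping regions of size $O(\gamma)$ at fixed $\beta$ and analyze period-two orbits. For non-adaptive stochastic gradient descent, products of random matrices have been used to study heavy tails [11] and the stability of interpolating minimizers [4].

These works do not determine the long-run height and frequency of spikes as $\beta\uparrow1$, or the depth of the periods between them. To our knowledge, Theorems 1.2 and 1.3 give the first matching upper and lower bounds for these quantities under exact interpolation.

We borrow several tools. The predictable surrogate step sizes and the logarithmic telescoping in Section 3 come from [6, 17], and related deterministic energies appear in [8, 13]. The eigenmeasure in Section 4 is a standard construction [10, 12]. The main new step is Proposition 5.1. It turns a quantitative dichotomy for frozen step sizes into an occupation bound for the adaptive process.

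### 1.5. Structure of the article

Section 2 rescales the process to the size of a spike. Section 3 bounds moments and inverse moments. Section 4 proves the dichotomy, and Section 5 deduces the bound for small moments. Section 6 constructs the quiet periods. Section 7 proves Theorems 1.2 and 1.3, and Section 8 proves Theorem 1.4.

### 1.6. Use of language models

This article, including its proofs, was written by a language model. No argument relies on numerical experiments.

## 2. Rescaling and one-step estimates

We first remove $\gamma$ from the recursion and then bound how much the iterate can shrink in one step.

In Sections 2–7 the innovation is interpolating and the tuple is $\frac12$-admissible. The letters $c,C$ denote positive constants that depend only on the innovation and may change between occurrences. Further dependencies are shown by subscripts, and $\asymp$ denotes two-sided bounds with such constants.

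Put $\delta=1-\beta$, $\bar\varepsilon=\varepsilon/\gamma$, $b_n=(1-\beta^n)^{-1/2}$ and
$$
z_n=\frac{\sqrt\delta}{\gamma}\theta_n,\quad g_n=-\frac{\sqrt\delta}{\gamma}X(\theta_{n-1},U_n),\quad u_n=\frac{1-\beta^n}{\gamma^2}v_n,\quad G(z)=\frac{\delta}{\gamma^2}F\Big(\frac{\gamma z}{\sqrt\delta}\Big).
$$
With $u_0=0$, the recursion becomes
$$
u_n=\beta u_{n-1}+g_n^2,\qquad z_n=z_{n-1}-H_ng_n,\qquad H_n=\operatorname{diag}(\bar\varepsilon+b_n\sqrt{u_n})^{-1}. \tag{2.1}
$$

Almost surely, $z_n\ne0$ and all coordinates of $u_n$ are positive for every $n\ge1$. Indeed, if $z_{n-1}\neq0$, the coordinates of $g_n$ have no conditional atoms by (c). Each coordinate of $z_n$ is an injective function of the corresponding coordinate of $g_n$, unless $n=1$ and $\varepsilon=0$. In that case $\theta_1-\theta_0\in\{-\gamma,\gamma\}^d$, and admissibility gives $\theta_1\ne0$.

Time averages ignore finitely many terms. After conditioning on $\mathcal F_{n_0}$ for a large $n_0$ and shifting time, we may therefore assume that
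$$
z_0\neq0\text{ and }u_0\in(0,\infty)^d\text{ are deterministic},\qquad 1\le b_n\le1+\delta\quad\text{for all }n.
$$

We write $\mathbb E_n,\mathbb P_n$ for conditioning on $\mathcal F_n$. In one-step computations, $(z,u)$ is the state at time $n$, primes refer to time $n+1$, and $(g,H,b)=(g_{n+1},H_{n+1},b_{n+1})$. The subscript $i$ always denotes a coordinate. Set
$$
S=\sum_iu_i,\qquad \mu=\min_iu_i,\qquad \Theta=1+S+|z|^2 .
$$
The gradient $\nabla G$ is $L$-Lipschitz. Definition 1.1, admissibility and the inequality $|\nabla F|^2\le2LF$ give
$$
\begin{gathered}
G(z)\asymp|z|^2,\qquad|\nabla G(z)|\asymp|z|,\qquad \mathbb E_ng=\nabla G(z),\\
|g|\le L|z|,\qquad|g-A_{n+1}z|\le|z|^2,\qquad|z_i'-z_i|\le1 .
\end{gathered}\tag{2.2}
$$
Moreover, for unit vectors $x$,
$$
\mathbb P_n\big(|\langle x,g\rangle-t|\le r|z|\big)\le Lr^\alpha. \tag{2.3}
$$

**Lemma 2.1.** *Let $m\in\mathbb N$, let $Y_n$ be $\mathcal F_{n+m}$-measurable, and assume $\sup_n\mathbb EY_n^2<\infty$. Then almost surely $\operatorname{av}(Y_n-\mathbb E_nY_n)=0$ and $Y_N/N\to0$.*

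*In particular, if $V_n\ge0$ is adapted and bounded in $L^2$, and $\mathbb E_nV_{n+1}\le(1-t)V_n+W_n$ with $t>0$, then $t\,\overline{\operatorname{av}}(V_n)\le\overline{\operatorname{av}}(W_n)$ almost surely.*

*Proof.* Apply the martingale strong law along each residue class modulo $m$, and note that $\sum_N\mathbb EY_N^2/N^2<\infty$. The last claim follows by telescoping. ∎

From now on, statements about time averages hold almost surely.

**Lemma 2.2.** *There exist constants $K_0\ge1$ and $\kappa\in(0,\frac18]$ such that $\zeta=|z'|/|z|$ satisfies the following for all $s\in[0,\alpha/2]$.*

*(i) $\mathbb E_n\zeta^{-s}\le C^s(1+|z|^2/\mu)^s$.*

*(ii) If $|z|\le\frac18$, then $\mathbb E_n\zeta^{-s}\le e^{K_0s}$.*

*(iii) If $|z|\le\kappa$ and $\bar\varepsilon+\sqrt\mu\le2\kappa$, then $\mathbb E_n\zeta^{-s}\le e^{-6K_0s}$.*

*Proof.* By Jensen's inequality it suffices to treat $s=\alpha/2$. Choose $i$ with $|z_i|\ge|z|/\sqrt d$. Then $z_i'=z_i-\varphi(g_i)$, where $\varphi(x)=x/(\bar\varepsilon+b\sqrt{\beta u_i+x^2})$. This function is increasing, and
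$$
\frac{x\varphi'(x)}{\varphi(x)}=1-\frac{bx^2}{\sqrt{\beta u_i+x^2}\,(\bar\varepsilon+b\sqrt{\beta u_i+x^2})}\ge\max\Big\{\frac{\beta u_i}{\beta u_i+x^2},\,1-b|\varphi(x)|\Big\}.
$$
Let $r\le1/(2\sqrt d)$. On the interval $\{x:|x|\le L|z|,\ |z_i-\varphi(x)|\le r|z|\}$ we have $|z|/(2\sqrt d)\le|\varphi|\le2|z|$. Hence $\varphi'\ge c/J$ there, where $J=1+|z|^2/\mu$ in general and $J=1$ if $|z|\le\frac18$. The interval thus has length at most $CJr|z|$, and (2.3) gives
$$
\mathbb P_n(\zeta\le r)\le(CJr)^\alpha .
$$
After enlarging $C$ this holds for all $r>0$. Integration proves (i) and (ii).

For (iii), choose $i$ with $u_i=\mu$. Then $1/H_i\le C\kappa$, so $\zeta\le r$ forces $|g_i|\le C\kappa(1+r)|z|$. Consequently
$$
\mathbb E_n\zeta^{-\alpha/2}\le\int_0^\infty\min\{1,\,Ct^{-2},\,C\kappa^\alpha(1+t^{-2})\}\,dt ,
$$
and the integral tends to zero as $\kappa\downarrow0$. ∎

## 3. Moment and inverse moment estimates

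We show that $u_n$ is of order one, uniformly in $\beta$. The upper bound comes from an energy with a logarithmic correction. The lower bound trades decay of $u_n$ against growth of $z_n$.

**Proposition 3.1.** *There exists a constant $\delta_0>0$ such that, for $\delta\le\delta_0$ and $k\in\mathbb N$, one has $\sup_n\mathbb E\Theta_n^k<\infty$ and*
$$
\overline{\operatorname{av}}\big(\Theta_n^k(\delta+|z_n|^2)\big)\le C_k\delta .
$$

*Proof.* Set $q_i=|z|^2/(1+u_i+|z|^2)$, $Q=\sum_iq_i\le d$ and $D=|z|^2/\sqrt\Theta$.

*Step 1. An energy inequality.* We claim that
$$
|z_i'-z_i|^2\le C(q_i+q_i'). \tag{3.1}
$$
If $u_i'\ge1$, the left side is at most $2g_i^2/(1+\beta u_i+g_i^2)\le Cq_i$. If $u_i'<1$, then $u_i<2$, and the left side is at most $\min\{1,2|z|^2+2|z'|^2\}\le C(q_i+q_i')$.

Put $m_i=1+\beta u_i+L^2|z|^2\ge u_i'$ and $\tilde H_i=(\bar\varepsilon+b\sqrt{m_i})^{-1}$. The diagonal matrix $\tilde H$ is $\mathcal F_n$-measurable and satisfies $c\Theta^{-1/2}\le\tilde H_i\le m_i^{-1/2}$. Also
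$$
0\le H_i-\tilde H_i=H_i\tilde H_ib\big(\sqrt{m_i}-\sqrt{u_i'}\big)\le H_i(1+L|z|)m_i^{-1/2}.
$$
Since $H_i|g_i|=|z_i'-z_i|$ and $|z|m_i^{-1/2}\le C\sqrt{q_i}$, smoothness of $G$ and (3.1) give
$$
G(z')-G(z)\le-cD+\mathcal M+C(1+|z|)(Q+Q').
$$
Here $\mathcal M=-\langle\nabla G(z),\tilde H(g-\nabla G(z))\rangle$ satisfies $\mathbb E_n\mathcal M=0$ and $|\mathcal M|\le C|z|\sqrt Q$. From $S'=\beta S+|g|^2$ we also obtain
$$
\sqrt{1+S'}-\sqrt{1+S}\le CD-\tfrac\delta2\big(\sqrt{1+S}-1\big).
$$
For a small constant $c_1>0$ let $w=(G(z)+c_1\sqrt{1+S})^{1/2}\asymp|z|+(1+S)^{1/4}$. Concavity of the square root yields
$$
w'-w\le-c\,\frac{D+\delta\sqrt{1+S}}{w}+C\delta+\frac{\mathcal M}{2w}+C_1(Q+Q'). \tag{3.2}
$$

The first quotient is at least $c\min\{\delta w,\sqrt\delta\}$. Indeed, if $|z|^2\le\sqrt{1+S}$, then $w^2\le C\sqrt{1+S}$. Otherwise $w\le C|z|$, and $\sqrt\Theta\le\sqrt{1+S}+D$ gives
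$$
D+\delta\sqrt{1+S}\ge\tfrac12(D+\delta\sqrt\Theta)\ge\sqrt\delta\,|z|.
$$

*Step 2. A logarithmic correction absorbs $Q+Q'$.* Let $\Lambda=\sum_i\ln(1+u_i)$ and $Y=\sum_ig_i^2/(1+u_i+g_i^2)$. Since $1+u_i'\ge\beta(1+u_i+g_i^2)$, we have $\Lambda'-\Lambda\ge Y-2d\delta$. Furthermore $0\le Y\le CQ$, and $\mathbb E_nY\ge cQ$ by (2.3).

Fix $C_2$ with $C_2\mathbb E_nY\ge(2C_1+1)Q$ and define
$$
\Psi=w-C_1Q-C_2\Lambda,\qquad \xi=\frac{\mathcal M}{2w}+2C_1Q-C_2Y .
$$
Then $w/2-C\le\Psi\le w$, $\mathbb E_n\xi\le-Q$ and $|\xi|\le C\sqrt Q$. If $\delta_0$ is small and the constant $\bar w$ is large, (3.2) implies
$$
\Psi'-\Psi\le\xi-\delta+C\delta\,\mathbf 1\{w\le\bar w\}.
$$
For every sufficiently small constant $t>0$ we have $\mathbb E_ne^{t\xi}\le1+t\mathbb E_n\xi+t^2\mathbb E_n\xi^2\le1$. Hence
$$
\mathbb E_ne^{t\Psi'}\le e^{-t\delta}e^{t\Psi}+C\delta .
$$
Using this with $2t$ shows that $e^{t\Psi_n}$ is bounded in $L^2$. Lemma 2.1 then gives $\overline{\operatorname{av}}(e^{t\Psi_n})\le C$. Thus $\sup_n\mathbb E\Theta_n^k<\infty$ and $\overline{\operatorname{av}}(\Theta_n^k)\le C_k$.

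*Step 3. Gaining the factor $\delta$.* For integers $k\ge0$, Jensen's inequality and $|\mathbb E_ng|\ge c|z|$ give
$$
\mathbb E_n(S')^{k+1}\ge\beta^{k+1}S^{k+1}+c_k\big(S^k|z|^2+|z|^{2k+2}\big).
$$
By Lemma 2.1 and Step 2, the last bracket has upper time average at most $C_k\delta$. This proves the claim. ∎

From now on we assume $\delta\le\delta_0$.

**Proposition 3.2 (Inverse moments).** *For every $q\ge1$ there exists $\delta_q>0$ such that the following holds for $\delta\le\delta_q$ and $\bar\varepsilon\le\kappa$. The sequence*
$$
\mu_n^{-q}+|z_n|^{-q\delta/K_0}
$$
*is bounded in $L^1$, and its upper time average is at most $C_q$.*

*Proof.* In this proof constants may depend on $q$. Put $p=2q$, $s=p\delta/(2K_0)$ and $\bar\mu=\kappa^2/2$. We may assume $s\le\alpha/16$. Define
$$
\phi(\mu)=\max\{\mu/\bar\mu,\ \bar\mu/\mu\}^p,\qquad V=|z|^{-s}\phi(\mu).
$$
We show that, for some $k=k(q)$,
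$$
\mathbb E_nV'\le(1-\delta/4)V+C\Theta^k(\delta+|z|^2). \tag{3.3}
$$

Suppose first that $|z|\le\kappa$. We use $\beta\mu\le\mu'\le\beta\mu+L^2|z|^2$.

- If $\mu\le\kappa^2$, then $\phi(\mu')\le\beta^{-p}\phi(\mu)+C\Theta^p|z|^2$, and Lemma 2.2(iii) gives $\mathbb E_n\zeta^{-s}\le e^{-3p\delta}$.
- If $\mu>\kappa^2$, then $\mu'\ge\bar\mu$, so $\phi(\mu')\le\beta^p\phi(\mu)+C\Theta^p|z|^2$. Lemma 2.2(ii) gives $\mathbb E_n\zeta^{-s}\le e^{p\delta/2}$.

In both cases $\mathbb E_nV'\le e^{-p\delta/2}V+C\Theta^p|z|^{2-s}$. Distinguishing whether $|z|\le\delta$ shows that $|z|^{2-s}\le\delta+C|z|^2$. This gives (3.3).

Suppose now that $|z|>\kappa$. We have $\mu'\ge\max\{\mu/2,\min_ig_i^2\}$, and $\mathbb E_n|g_i|^{-\alpha/2}\le C$ by (2.3). Therefore
$$
\mathbb E_n\phi(\mu')^2\le C\big(\Theta^{2p}+\mu^{-2p+\alpha/4}\big).
$$
Lemma 2.2(i) gives $(\mathbb E_n|z'|^{-2s})^{1/2}\le C\Theta(1+\mu^{-s})$. By the Cauchy–Schwarz inequality,
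$$
\mathbb E_nV'\le C\Theta^{p+1}\big(1+\mu^{-p+\alpha/16}\big).
$$
Since $\mu^{-p}\le C\Theta V$, Young's inequality bounds this by $V/2+C\Theta^k$. As $|z|>\kappa$, (3.3) follows again.

By (3.3) and Proposition 3.1, $V_n$ is bounded in $L^1$. Replacing $q$ by $2q$ replaces $V$ by $V^2$, so $V_n$ is bounded in $L^2$ if $\delta_q$ is small. Lemma 2.1 now gives $\overline{\operatorname{av}}(V_n)\le C$. Finally, $|z|^{-s}\le V$ and $\mu^{-q}\le C(V|z|^s)^{1/2}\le C(V+\Theta)$. ∎

## 4. A dichotomy for frozen step sizes

A deterministic linear iteration can be exactly neutral. We show that noise rules this out: either a moment of order $s$ contracts, or the moment of order $2s$ expands. The estimates are polynomial in all parameters, which lets us transfer them to RMSprop.

For a positive diagonal matrix $H$, put $B=I-HA$ and $h=\min\{1,\min_iH_i\}$. Letting $\theta\to0$ in (b) and (c) shows that $\|A\|\le L$ and that $\mathbb P(|\langle x,Ay\rangle-t|\le r)\le Lr^\alpha$ for unit vectors $x,y$. Since $|Hx|\ge h$, it follows that
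$$
\mathbb P(|\langle x,By\rangle|\le r)\le L(r/h)^\alpha,\qquad\mathbb E\ln|\langle x,By\rangle|\ge\ln(ch). \tag{4.1}
$$

**Lemma 4.1.** *Let $s\in(0,1]$ and $\|H\|\le1/\kappa$. There exist $\rho>0$ and a continuous function $f$ on $\mathbb R^d$ such that the following holds for all $y$.*

*(i) $(ch|y|)^s\le f(y)\le|y|^s$ and $\mathbb Ef(By)=\rho f(y)$.*

*(ii) $\mathbb E[f(By)^2]\ge(1+cs^2h^2)\rho^2f(y)^2$.*

*(iii) If $t\in(0,1]$ and the random vector $\tilde y$ satisfies $|\tilde y-By|\le t|y|$, then*
$$
\mathbb E|f(\tilde y)^j-f(By)^j|\le Ch^{-3}t^{\alpha/2}f(y)^j\qquad(j=1,2).
$$

*Proof.* For a probability measure $\nu$ on the unit sphere, define a measure $\mathcal T\nu$ by
$$
\int\psi\,d(\mathcal T\nu)=\int\mathbb E\Big[|B^{\mathsf T}x|^s\,\psi\Big(\frac{B^{\mathsf T}x}{|B^{\mathsf T}x|}\Big)\Big]\nu(dx).
$$
The map $\mathcal T$ is weakly continuous. By (4.1), the mass of $\mathcal T\nu$ lies in $[(ch)^s,(1+L/\kappa)^s]$. The Schauder–Tychonoff theorem, applied to the normalized map, gives $\nu$ and $\rho$ with $\mathcal T\nu=\rho\nu$. Put
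$$
f(y)=\int|\langle x,y\rangle|^s\,\nu(dx).
$$
Then $\mathbb Ef(By)=\rho f(y)$. By homogeneity we may assume $|y|=1$. Jensen's inequality and (4.1) give $\rho f(y)\ge(ch)^s$. Since $\rho\le C^s$, this proves (i).

By (d) and compactness, there is a constant $t_0\in(0,1]$ with the following property. For all unit $y$, all $t\in[0,t_0]$ and all $|v|\le t_0$, the laws of $Ay$ and $(1+t)Ay+v$ differ by at most $\frac14$ on every Borel set. For $t=t_0h$ we have
$$
(1+t)By=y-H\big((1+t)Ay-tH^{-1}y\big).
$$
Hence the laws of $W=f(By)$ and $(1+t)^sW$ also differ by at most $\frac14$ on every Borel set.

Let $\sigma=((1+t)^s-1)/3\ge csh$. Let $\mathcal I$ be the open interval with centre $\mathbb EW$ and radius $\sigma\mathbb EW$. It is disjoint from $(1+t)^s\mathcal I$, so $2\mathbb P(W\in\mathcal I)-\frac14\le1$. Therefore $\operatorname{Var}W\ge\frac38\sigma^2(\mathbb EW)^2$, which proves (ii).

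For (iii), fix a unit vector $x$. If $|\langle x,By\rangle|\ge\sqrt t$, the inequality $|r^s-1|\le|r-1|$ for $r\ge0$ gives
$$
\big||\langle x,\tilde y\rangle|^s-|\langle x,By\rangle|^s\big|\le C\sqrt t .
$$
Otherwise this difference is at most $2$, and by (4.1) that case has probability at most $Lh^{-1}t^{\alpha/2}$. Integrate over $\nu$, and use $f(\tilde y),f(By)\le C$ and $f(y)\ge ch$. ∎

**Proposition 4.2.** *There exist constants $c_0\in(0,\frac12]$ and $k_0\in\mathbb N$ with the following property. Let $s\in(0,1]$ and $R\in\mathbb N$, and set*
$$
a=c_0s^2R^{-2},\qquad\eta=(c_0s/R)^{k_0}.
$$
*To each point of $[0,R]^d$ one can assign a type, expanding or contracting, and a continuous function $f$ with*
$$
(c_0|y|/R)^s\le f(y)\le|y|^s. \tag{4.2}
$$
*The assignment is measurable and takes finitely many values. For $T\le n$, on the event*
$$
u_T\in[0,R]^d,\qquad\sum_{l=T}^n(\delta+|z_l|^2)\le\eta, \tag{4.3}
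$$
*the function $f$ assigned to $u_T$ satisfies:*

- *(E) if $u_T$ is expanding, then $\mathbb E_n[f(z_{n+1})^2]\ge(1+a)f(z_n)^2$;*
- *(C) if $u_T$ is contracting, then $\mathbb E_nf(z_{n+1})\le(1-a)f(z_n)$ and $\lambda(H_n)\le-a$.*

*Proof.* We choose $c_0$ small and then $k_0$ large. Round $u_T$ down to a point $\bar u\in\eta\mathbb Z^d$. For the given parameters, the assignment will depend only on $\bar u$. On the event (4.3), all coordinates of $u_n-\bar u$ and $u_{n+1}-\bar u$ have modulus at most $2L^2R\eta$.

Suppose that $\bar\varepsilon+\sqrt{\bar u_i}\le\kappa$ for some $i$. For large $k_0$, Lemma 2.2(iii) applies at time $n$. Jensen's inequality gives first $\mathbb E_n\ln\zeta\ge1$ and then $\mathbb E_n\zeta^{2s}\ge1+2s$. Thus (E) holds with $f(y)=|y|^s$, and we call $u_T$ expanding.

Otherwise, $\bar H=\operatorname{diag}(\bar\varepsilon+\sqrt{\bar u})^{-1}$ has diagonal entries in $[1/(2R),1/\kappa]$. Take $f$ and $\rho$ from Lemma 4.1 for $\bar H$. For small $c_0$, (4.2) holds, $a\le\frac1{16}$, and the factor in Lemma 4.1(ii) is at least $1+8a$. By (2.1) and (2.2),
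$$
\|H_n-\bar H\|+\|H_{n+1}-\bar H\|\le C\sqrt{R\eta},\qquad|z_{n+1}-(I-\bar HA_{n+1})z_n|\le C\sqrt{R\eta}\,|z_n|.
$$
For large $k_0$, the resulting relative error in Lemma 4.1(iii) is at most $CR^3(R\eta)^{\alpha/4}\le a$.

If $\rho>1-2a$, then $(1+8a)\rho^2\ge1+2a$. So (E) holds, and we call $u_T$ expanding.

If $\rho\le1-2a$, the first part of (C) holds, and we call $u_T$ contracting. With $H_n$ held fixed, the same error bound gives $\mathbb Ef((I-H_nA)y)\le(1-a)f(y)$ for every $y$. Iteration, (4.2) and Jensen's inequality yield $s\lambda(H_n)\le\ln(1-a)$. Hence $\lambda(H_n)\le-a$. ∎

## 5. Small moments

We divide time into phases during which $u_n$ is nearly constant. Under either alternative of Proposition 4.2, the sum of $|z_n|^{2s}$ over a phase is controlled independently of the length of the phase. Proposition 3.1 shows that new phases begin at rate $O(\delta)$.

**Proposition 5.1.** *Let $k_1=k_0+2$. For $s\in(0,1]$ and $x\ge1$,*
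$$
\overline{\operatorname{av}}(|z_n|^{2s})\le Cs^{-k_1}\delta,\qquad\overline{\operatorname{av}}\big(\mathbf 1\{|z_n|\ge e^{-x}\}\big)\le Cx^{k_1}\delta .
$$

*Proof.* The second estimate follows from the first with $s=1/x$.

Set $T_0=0$. Given $T_j$, let $R_j=\lceil1+S_{T_j}\rceil$. Let $a_j,\eta_j,f_j$ be given by Proposition 4.2 for $s$, $R_j$ and $u_{T_j}$. Define
$$
\tau_j=\min\Big\{n\ge T_j:\sum_{l=T_j}^n(\delta+|z_l|^2)>\eta_j\Big\},\qquad T_{j+1}=\tau_j+1 .
$$
These are stopping times, and $\delta(\tau_j-T_j)\le\eta_j\le\frac12$. Consequently $S_n\ge S_{T_j}/2$ and $R_j\le2\Theta_n$ for $T_j\le n\le\tau_j$.

Put $W_j=a_j^{-1}(R_j/c_0)^2f_j^2$ if $u_{T_j}$ is expanding, and $W_j=-a_j^{-1}(R_j/c_0)f_j$ if it is contracting. For $T_j\le n<\tau_j$ we have $|z_n|\le1$ and $|z_{n+1}|\le1+\sqrt d$. In both cases Proposition 4.2 gives
$$
|z_n|^{2s}\le\mathbb E_nW_j(z_{n+1})-W_j(z_n),\qquad|W_j(z_n)|+|W_j(z_{n+1})|\le Cs^{-2}R_j^4 .
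$$
For these $n$ let $\Delta_n=\mathbb E_nW_j(z_{n+1})-W_j(z_{n+1})$, and let $\Delta_{\tau_j}=0$. Then $\mathbb E_n\Delta_n=0$ and $|\Delta_n|\le Cs^{-2}\Theta_n^4$. Lemma 2.1 gives $\operatorname{av}(\Delta_n)=0$.

Telescoping, and then using the definition of $\tau_j$, we obtain
$$
\begin{aligned}
\sum_{n=T_j}^{\tau_j}\big(|z_n|^{2s}-\Delta_n\big)
&\le Cs^{-2}R_j^4+|z_{\tau_j}|^2
\le Cs^{-2}R_j^4\eta_j^{-1}\sum_{n=T_j}^{\tau_j}(\delta+|z_n|^2)\\
&\le Cs^{-k_1}\sum_{n=T_j}^{\tau_j}\Theta_n^{k_0+4}(\delta+|z_n|^2).
\end{aligned}
$$
Sum over the phases that meet $[0,N]$. The last of them ends before time $N+1/\delta$, so Proposition 3.1 completes the proof. ∎

## 6. Quiet periods

We next show that spikes are regularly followed by exponential decay over a time of order $1/\delta$. The main point is that a spike rarely ends in an expanding state.

**Proposition 6.1.** *There exist constants $\delta_*,c>0$ such that, for $\delta\le\delta_*$ and $\bar\varepsilon\le\kappa$,*
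$$
\underline{\operatorname{av}}\big(\mathbf 1\{|z_n|\le e^{-c/\delta},\ \lambda(H_n)\le-c\}\big)\ge c .
$$

*Proof.* We choose, in this order, $R\in\mathbb N$ large, $s$ small and $\delta_*$ small. Let $a,\eta$ be as in Proposition 4.2, and put
$$
r=s^{k_0+3+2/\alpha},\qquad M_0=\lceil s^{-3}\rceil .
$$
Call $n$ an *escape* if $u_n,u_{n+1}\in[1/R,R]^d$, $|z_n|\ge r$, and $|z_{n+1+j}|<r$ for $0\le j\le M_0$.

*Step 1. Escapes have lower density at least $c_R\delta$, with $c_R$ independent of $s$.* Let $\ell=\lceil\delta^{-1}\ln(2R^2)\rceil$ and cut time into blocks of length $2\ell$. Call a block good if:

1. $u_n\in[1/R,R]^d$ throughout the block;
2. the sum of $L^2|z_n|^2\mathbf 1\{|z_n|<r\}$ over the block is less than $1/(2R)$;
3. its second half contains $M_0+1$ consecutive times with $|z_n|<r$.

Within $1/(2\delta)$ steps, a coordinate of $u$ can fall by at most a factor $2$. So if condition 1 fails, the sum of $S_n+1/\mu_n$ over the block and its two neighbours is at least $R/(4\delta)$. By Propositions 3.1 and 3.2, the upper asymptotic proportion of such blocks is at most $C\ln(2R^2)/R$. Fix $R$ so that this is at most $\frac14$.

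Since $\overline{\operatorname{av}}(|z_n|)\le C\delta$, condition 2 fails for a proportion at most $C_Rr$ of the blocks. A block violating condition 3 contains at least $\lfloor\ell/(M_0+1)\rfloor$ times with $|z_n|\ge r$, so such blocks have proportion at most $C_{R,s}\delta$. Thus at least half of the blocks are good.

In a good block starting at time $t$, we have $\beta^\ell R\le1/(2R)$ and hence
$$
\frac1R\le\frac1{2R}+L^2\sum_{n=t}^{t+\ell-1}|z_n|^2 .
$$
By condition 2, its first half contains a time with $|z_n|\ge r$. The last time with $|z_n|\ge r$ before the run in condition 3 is an escape. Escapes therefore have lower density at least $1/(4\ell)\ge c_R\delta$.

*Step 2. Few escapes lead to an expanding state.* Condition on $\mathcal F_{n+1}$. Suppose that $u_{n+1}\in[0,R]^d$ is expanding and $r^2\le|z_{n+1}|<r$. Let $\tau=\inf\{j\ge0:|z_{n+1+j}|\ge r\}$.

Our choices ensure $M_0(\delta+r^2)\le\eta$. By (E), the process $(1+a)^{-j}f(z_{n+1+j})^2$, stopped at $\tau\wedge M_0$, is a submartingale. With (4.2) this gives
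$$
(c_0r^2/R)^{2s}\le(1+\sqrt d)^{2s}\,\mathbb P_{n+1}(\tau\le M_0)+(1+a)^{-M_0}.
$$
The last term is at most $s$ for small $s$. Hence $\mathbb P_{n+1}(\tau>M_0)\le C_Rs\ln(1/s)$.

If $\mu_n\ge1/R$ and $|z_n|\ge r$, then also $\mathbb P_n(|z_{n+1}|<r^2)\le C_Rr^{\alpha/2}\le C_Rs$. Indeed, this probability vanishes for $|z_n|>1+\sqrt d$, and otherwise Lemma 2.2(i) applies. Altogether,
$$
\mathbb P_n(n\text{ is an escape and }u_{n+1}\text{ is expanding})\le C_Rs\ln(1/s)\,\mathbf 1\{|z_n|\ge r\}.
$$
By Lemma 2.1 and Proposition 5.1, these escapes have upper density at most $C_Rs(\ln(1/s))^{k_1+1}\delta$. For small $s$ this is at most $c_R\delta/2$. Therefore
$$
\mathcal E=\{n:\ |z_n|\ge r>|z_{n+1}|,\ u_{n+1}\in[0,R]^d\text{ is contracting}\}
$$
has lower density at least $c_R\delta/2$.

*Step 3. Contracting states start quiet periods.* Condition on $\mathcal F_{n+1}$ and suppose $n\in\mathcal E$. Now let $\tau$ be the first $j\ge0$ with $\sum_{l=0}^j(\delta+|z_{n+1+l}|^2)>\eta$.

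By (C), the process $(1-a)^{-j}f(z_{n+1+j})$, stopped at $\tau$, is a nonnegative supermartingale starting below $r^s$. With probability at least $1-2^{-s}$ it never exceeds $(2r)^s$. On that event, with $K=2R/c_0$,
$$
|z_{n+1+j}|\le Kre^{-aj}\qquad(0\le j\le\tau).
$$
The squares of these bounds sum to at most $CK^2r^2/a\le\eta/2$ for small $s$. Hence $\tau\ge J:=\lfloor\eta/(2\delta)\rfloor$.

Call $n\in\mathcal E$ *successful* if $|z_{n+1+j}|\le Kre^{-aj}$ and $\lambda(H_{n+1+j})\le-a$ for all $0\le j<J$. By Lemma 2.1, successful times have lower density at least $(1-2^{-s})c_R\delta/2$.

Attach to each successful $n$ the interval $[n+1+J/2,\,n+J]$. Suppose the intervals of $n<n'$ overlap. Then $n'-n-1<J$, and $|z_{n'}|\ge r$ forces $n'-n-1\le a^{-1}\ln K$. So each time lies in at most $2+a^{-1}\ln K$ intervals.

The parameters $R$ and $s$ are now fixed, and $J\asymp1/\delta$. The union of the intervals therefore has lower density at least $c$. On this union $\lambda(H_n)\le-a$ and $|z_n|\le Kre^{-aJ/2}\le e^{-c/\delta}$. ∎

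## 7. Combining the estimates

We now return to the original variables, using $F(\theta_n)\asymp\gamma^2\delta^{-1}|z_n|^2$ and $v_n\asymp\gamma^2u_n$.

*Proof of Theorem 1.2.* Choose $\iota$ so that Proposition 3.1 applies, as well as Proposition 3.2 with $q=1$. Propositions 3.1 and 5.1 give $\overline{\operatorname{av}}(|z_n|^{2p})\le C_p\delta$ for every $p>0$. This is the upper bound in (i). The upper bound in (ii) is the second estimate of Proposition 5.1.

Proposition 3.2 and Jensen's inequality give $\underline{\operatorname{av}}(S_n)\ge c$. By (2.1),
$$
\delta\sum_{n<N}S_n\le S_0+L^2\sum_{n<N}|z_n|^2 ,
$$
so $\underline{\operatorname{av}}(|z_n|^2)\ge c\delta$. For $r\in(0,1)$ we have
$$
|z|^2\le r|z|+r|z|^3+r^{-2}\mathbf 1\{|z|\ge r\}.
$$
The first two terms have upper time average at most $Cr\delta$. For a small constant $r$ it follows that $\underline{\operatorname{av}}(\mathbf 1\{|z_n|\ge r\})\ge c\delta$. This proves the lower bounds in (i) and (ii).

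The upper bounds in (iii) follow from Propositions 3.1 and 3.2. They imply the lower bounds, because the averages of a positive sequence and of its reciprocal have product at least one. ∎

*Proof of Theorem 1.3.* Take $\iota$ small enough for all preceding results to apply.

*Step 1. The geometric mean.* We have $\ln(F(\theta_n)/\gamma^2)=2\ln|z_n|+\ln(1/\delta)+O(1)$ and
$$
-\frac{K_0}{\delta}|z|^{-\delta/K_0}\le\ln|z|\le|z|-\frac c\delta\,\mathbf 1\{|z|\le e^{-c/\delta}\}.
$$
After decreasing $\iota$, item (i) follows from Propositions 3.1, 3.2 and 6.1.

*Step 2. Finite products approximate the Lyapunov exponent.* Fix a positive diagonal matrix $H$. Put $\mathcal L(H)=1+\sum_i|\ln H_i|$, $B_j=I-HA_j$ and $\Pi_m=B_m\cdots B_1$. We claim that, for unit vectors $y$,
$$
\big|\mathbb E\ln|\Pi_my|-m\lambda(H)\big|\le C\mathcal L(H),\qquad|\lambda(H)|\le C\mathcal L(H),\qquad\mathbb E(\ln|\Pi_my|)^2\le Cm^2\mathcal L(H)^2. \tag{7.1}
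$$
The last two bounds follow by applying (4.1) and $\|B_j\|\le1+L\|H\|$ to each step.

For the first bound, note that $e_m=\mathbb E\ln\|\Pi_m\|$ is subadditive and $\underline e_m=\inf_{|y|=1}\mathbb E\ln|\Pi_my|$ is superadditive. Let $x$ be a top right singular vector of $B_m\cdots B_2$. It is independent of $B_1$, and
$$
|\Pi_my|\ge\|B_m\cdots B_2\|\,|\langle x,B_1y\rangle| .
$$
By (4.1), $\underline e_m\ge e_{m-1}+\ln(ch)\ge e_m-C\mathcal L(H)$. Fekete's lemma gives $\underline e_m\le m\lambda(H)\le e_m$, which proves the claim.

*Step 3. Averaging along the trajectory.* Fix $m\in\mathbb N$ and let $Y_n=\ln(|z_{n+m}|/|z_n|)$. By Propositions 3.1 and 3.2, the sequence $\ln|z_n|$ is bounded in $L^4$. Telescoping and Lemma 2.1 give $\operatorname{av}(Y_n)=0$.

Lemma 2.2(i) and $\zeta\le1+L\sqrt{2/\mu}$ imply
$$
\mathbb E_n(\ln\zeta)^2+\mathcal L(H_n)^2\le C(\Theta_n+1/\mu_n).
$$
Thus $\overline{\operatorname{av}}(\mathcal L(H_n)^2)\le C$ and, by Lemma 2.1, $\overline{\operatorname{av}}(Y_n^2)\le Cm^2$. Let $\chi$ be the projection of $\mathbb R$ onto $[-m^2,m^2]$. Since $|t-\chi(t)|\le t^2/m^2$, another application of Lemma 2.1 gives
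$$
|\operatorname{av}(\mathbb E_n\chi(Y_n))|\le C. \tag{7.2}
$$

For $R\ge1$ let $\mathcal G_n=\{u_n\in[1/R,R]^d,\ |z_n|\le\delta\}$. Propositions 3.1, 3.2 and 5.1 show that
$$
\overline{\operatorname{av}}(\mathbf 1_{\mathcal G_n^c})\le C/R+C\delta(\ln(1/\delta))^{k_1}.
$$
On $\mathcal G_n$, (2.1) and (2.2) give $|z_{n+j}|\le C_{m,R}|z_n|$ and $\|H_{n+j}-H_n\|\le C_{m,R}\delta$ for $j\le m$. Hence
$$
\big|z_{n+m}-(I-H_nA_{n+m})\cdots(I-H_nA_{n+1})z_n\big|\le C_{m,R}\,\delta|z_n|.
$$
The function $y\mapsto\chi(\ln|y|)$ is Lipschitz. Together with (7.1), this yields on $\mathcal G_n$
$$
|\mathbb E_n\chi(Y_n)-m\lambda(H_n)|\le C\mathcal L(H_n)^2+C_{m,R}\delta .
$$
Outside $\mathcal G_n$, the left side is at most $Cm^2\mathcal L(H_n)$. By (7.2) and the Cauchy–Schwarz inequality,
$$
|\operatorname{av}(\lambda(H_n))|\le\frac Cm+Cm\Big(\frac1R+\delta(\ln(1/\delta))^{k_1}\Big)^{1/2}+C_{m,R}\delta .
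$$
Let $\omega(\delta)$ be the infimum of the right side over $m$ and $R$. Then $\omega(0+)=0$, which proves (ii).

*Step 4. Both sides of the boundary are visited.* Proposition 6.1 gives the first estimate in (iii). In particular, the negative part of $\lambda(H_n)$ has lower time average at least some constant $c'>0$. By (ii), the positive part has lower time average at least $c'/2$ if $\iota$ is small. Since $\overline{\operatorname{av}}(\lambda(H_n)^2)\le C$, the Cauchy–Schwarz inequality gives $\underline{\operatorname{av}}(\mathbf 1\{\lambda(H_n)\ge c'/4\})\ge c$. ∎

## 8. Examples of interpolating innovations

It remains to check Definition 1.1 for minibatch least squares. The same verification then gives nonlinear examples.

*Proof of Theorem 1.4.* After a translation we may assume $\theta_*=0$. Then $X(\theta,U)=-A\theta$ with $A=M^{-1}\sum_rZ_rZ_r^{\mathsf T}$. This matrix is bounded and its mean is positive definite. Hence (a) and (b) hold with $L_2=0$.

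For (c), let $x,y$ be unit vectors. Changing the sign of $y$ if necessary, assume $\langle x,y\rangle\ge0$. Condition on $Z_2,\dots,Z_M$. The event $|\langle x,Ay\rangle-t|\le r$ then confines $\langle x,Z_1\rangle\langle y,Z_1\rangle$ to an interval of length $2Mr$.

Along any line with direction $(x+y)/|x+y|$, this product is a quadratic polynomial with leading coefficient $(1+\langle x,y\rangle)/2\ge\frac12$. The permitted values of $Z_1$ on the line therefore have length at most $4\sqrt{Mr}$. The density is bounded and compactly supported, so Fubini's theorem gives (c) with $\alpha=\frac12$.

For (d), consider $T_y(v)=\langle v,y\rangle v$. Its Jacobian determinant $2\langle v,y\rangle^d$ is nonzero almost everywhere, so $T_y(Z_1)$ has a density. Given unit vectors $y_j\to y$, choose orthogonal matrices $O_j\to I$ with $y_j=O_jy$. Then
$$
T_{y_j}(Z_1)=O_jT_y(O_j^{\mathsf T}Z_1).
$$
Orthogonal maps act continuously on $L^1(\mathbb R^d)$, and measurable maps do not increase total variation distance. Hence $T_{y_j}(Z_1)\to T_y(Z_1)$ in total variation. Both properties pass to the average $Ay$ of $M$ independent copies.

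Thus $(X,U)$ is interpolating, and Theorems 1.2 and 1.3 apply. ∎

**Example 8.1.** Let $F\ge0$ have a bounded Lipschitz Hessian, with $F(0)=0$ and $|\nabla F(\theta)|\ge c|\theta|$. It need not be convex. Let $\hat A$ be the minibatch matrix from the preceding proof and set
$$
X(\theta,U)=-\nabla F(\theta)-(\hat A-\mathbb E\hat A)\theta .
$$
Properties (a) and (b) hold with $A=\nabla^2F(0)+\hat A-\mathbb E\hat A$. Properties (c) and (d) are preserved under these deterministic translations. Hence this innovation is interpolating as well.

## References

1. B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21 (1985).
2. Z. Bai, Z. Zhou, J. Zhao, et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805.
3. A. Belotto da Silva and M. Gazeau. A general system of differential equations to model first-order adaptive algorithms. *J. Mach. Learn. Res.* 21 (2020).
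4. D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
5. J. M. Cohen, B. Ghorbani, S. Krishnan, et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484.
6. A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Trans. Mach. Learn. Res.* (2022).
7. S. Dereich and A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382.
8. N. Dimitrieski, M. C. Honecker, C. Scherer, and C. Ebenbauer. Global stability and step size robustness of RMSProp. arXiv:2603.15823.
9. Y. Fong and H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.
10. Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. *Ann. Inst. Henri Poincaré Probab. Stat.* 52 (2016).
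11. L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293.
12. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131 (1973).
13. K. Loh, J. D. Mireles James, M. Tao, and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
14. C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125.
15. V. Thilak, E. Littwin, S. Zhai, O. Saremi, R. Paiss, and J. Susskind. The slingshot mechanism: an empirical study of adaptive optimizers and the grokking phenomenon. arXiv:2206.04817.
16. T. Tieleman and G. Hinton. Lecture 6.5: RMSProp. *Neural Networks for Machine Learning*, Coursera (2012).
17. R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *J. Mach. Learn. Res.* 21 (2020).
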